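# Optimal Error Bounds for Support Cluster Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how many clusters are needed when a Support Vector Machine (SVM) is trained on cluster centroids in place of the samples. Yuan, Li and Zhang bounded the error of such a Support Cluster Machine (SCM) by the perturbation of the kernel matrix. Firstly, we sharpen their bounds for every partition. Secondly, we determine the best error attainable with $k$ clusters. If $D$ is the diameter of the data in the feature space, $C$ the penalty constant and $V$ the optimal value, the worst-case relative error of the dual objective is $\Theta(\min\{1,CD^2/k^2,D^2V/k^3\})$. Thirdly, we give a split-and-merge algorithm that finds a $(1+\delta)$-optimal classifier for the whole data set by solving SCMs with only $O(1+\sqrt{D^2V/\delta})$ clusters. This is optimal for small $\delta$, and it is the square root of the number of samples that any under-sampling method needs. The number of clusters can also be bounded by a function of $CD^2/\delta$ alone.

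**Categories and Subject Descriptors:** I.5.2 [Pattern Recognition]: Design Methodology

**General Terms:** Algorithms, Theory

**Keywords:** Support Vector Machines, Clustering, Coresets, Rounding, Lower Bounds

## 1. INTRODUCTION

A common way to shrink an SVM is to group the samples of each class and train on the weighted centroids. We study the tradeoff between the number of groups and the accuracy of the result.

### 1.1 Motivation

Yuan, Li and Zhang [16] analyzed this method as a perturbation of the dual program. Let $G$ be the dual objective, and let $\alpha^*$ and $\tilde\alpha$ be the exact and the clustered solutions, with $m$ and $\tilde m$ nonzero entries. Their main result (Theorem 3 of [16]) is

$$\|\tilde\alpha-\alpha^*\|\le\frac{\tilde mC\varepsilon}{\lambda},\qquad G(\tilde\alpha)-G(\alpha^*)\le\frac{(m^2+\tilde m^2)C^2\varepsilon}{2}.\tag{1}$$

Here $\lambda>0$ is the least eigenvalue of the Hessian $\mathbf Q$, and $\varepsilon=\|\mathbf Q-\tilde{\mathbf Q}\|_F$ is the change that clustering causes in it.

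These bounds do not say how many clusters suffice. If $\mathbf Q$ is the identity, as it nearly is for a narrow Gaussian kernel, every partition of $n$ samples into $k$ clusters has $\varepsilon=\sqrt{n-k}$. The guarantee thus weakens as the data set grows. We want bounds free of $n$, $\lambda$ and the dimension, which also cover the hinge loss on the original samples.

### 1.2 Our Results

For an accuracy $\delta\in(0,1]$, put

$$M=D^2V/\delta,\qquad L=CD^2/\delta .$$

Our contributions are the following.

1. For every partition, with centroids as representatives, the factors $\tilde m$ and $(m^2+\tilde m^2)/2$ in (1) can be replaced by $\sqrt{\tilde m/2}$ and $\sqrt{m\tilde m/2}$.

2. For every data set and $k\ge5$, some partition into at most $k$ clusters satisfies
$$\frac{G(\tilde\alpha)-G(\alpha^*)}{V}=O\Big(\min\Big\{1,\frac{CD^2}{k^2},\frac{D^2V}{k^3}\Big\}\Big).$$
We prove a matching lower bound for all $C$ and $k$ whenever $D^2V\ge4$.

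3. A deterministic algorithm finds a $(1+\delta)$-optimal classifier by solving SCMs with
$$O\Big(1+\min\Big\{\sqrt M,\ L\sqrt{\log(2+M/L^2)},\ L^2\Big\}\Big)$$
clusters. In the worst case $\Omega(\min\{\sqrt M,L\})$ clusters are necessary, whereas a subset of the samples must have size $\Omega(M)$.

The bounds on clusters in the third item match when $M\le L^2$, that is, when $\delta\le C^2D^2/V$. Otherwise a gap of at most $O(\sqrt{\log(2+M/L^2)})$ remains.

### 1.3 Organization

Section 2 fixes the notation, and Section 3 reviews the known guarantees. Section 4 presents the upper bounds and the algorithm. Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1 Support Vector Machines

The data are $(\mathbf x_i,y_i)$, $i=1,\dots,n$, with both labels $\pm1$ present and $n^+$ positive samples. Let $\Phi$ be the feature map and $\mathbf z_i=y_i\Phi(\mathbf x_i)$. Let $D>0$ bound all distances $\|\Phi(\mathbf x_i)-\Phi(\mathbf x_j)\|$. For a Gaussian kernel one may take $D^2=2$. The primal objective is

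$$P(\mathbf w,b)=\tfrac12\|\mathbf w\|^2+C\sum_i\big(1-\langle\mathbf w,\mathbf z_i\rangle-y_ib\big)_+ .$$

Write $\mathbf w(\alpha)=\sum_i\alpha_i\mathbf z_i$ and $Q_{ij}=\langle\mathbf z_i,\mathbf z_j\rangle$. Let $\mathbf e$ be the all-ones vector, and let $\mathbf 1_X$ and $\mathbf 1_i$ be indicator vectors. The dual problem minimizes

$$G(\alpha)=\tfrac12\|\mathbf w(\alpha)\|^2-\mathbf e^T\alpha\quad\text{over}\quad\mathcal F=\{\alpha\in[0,C]^n:\mathbf y^T\alpha=0\}.$$

For a minimizer $\alpha^*$, set $\mathbf w^*=\mathbf w(\alpha^*)$ and $V=-G(\alpha^*)=\min P$. We often use

$$G(\alpha+d)=G(\alpha)+\nabla G(\alpha)^Td+\tfrac12\|\mathbf w(d)\|^2,\qquad \|\mathbf w(d)\|\le\tfrac D2\|d\|_1\ \text{ if }\ \mathbf y^Td=0.\tag{2}$$

The inequality holds because $\mathbf w(d)$ is $\|d\|_1/2$ times a difference of two convex combinations of the $\Phi(\mathbf x_i)$.

### 2.2 Support Cluster Machines

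In a *partition* $\pi=\{\pi_c\}$, each cluster lies within one class. The number of clusters is $|\pi|$. The SCM is the SVM on the feature-space centroids, with upper bound $|\pi_c|C$ on the multiplier of $\pi_c$. Sharing this multiplier equally among the members shows that the SCM minimizes $G$ over

$$\mathcal F_\pi=\{\alpha\in\mathcal F:\alpha\text{ is constant on each cluster}\}.$$

Throughout, $\tilde\alpha$ denotes such a minimizer. Its value on a cluster is the *level* of the cluster, and the cluster is *free* if its level lies in $(0,C)$. We put

$$\tilde{\mathbf w}=\mathbf w(\tilde\alpha),\qquad g=\nabla G(\tilde\alpha),\qquad V_\pi=-G(\tilde\alpha),\qquad\Delta(\pi)=V-V_\pi .$$

Since $0\in\mathcal F_\pi$, optimality gives $g^T\tilde\alpha=\|\tilde{\mathbf w}\|^2-\|\tilde\alpha\|_1\le0$. This, and (2) at $\alpha^*$, yield

$$V_\pi\le\|\tilde\alpha\|_1\le2V_\pi\le 2V,\qquad\|\tilde{\mathbf w}-\mathbf w^*\|^2\le2\Delta(\pi).\tag{3}$$

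The partition into singletons gives $V\le\|\alpha^*\|_1\le2Cn^+$. On imbalanced data, $V$ is therefore controlled by the minority class alone.

## 3. THE EFFECTS OF DATA REDUCTION ON SVMS

### 3.1 Clustering

Most guarantees measure how well the reduced data imitate the original data. Besides (1), this is true of the kernel approximation bounds of Cortes *et al.* [6] and the divide-and-conquer bound of Hsieh *et al.* [9]. In the recent work of Casey *et al.* [3], the error is controlled by the diameters of the groups. None of these quantities need be small for any partition into few clusters.

A second approach adapts the partition to the solution. Park and Klabjan [11] repeatedly solve the centroid problem and split the clusters cut by a margin hyperplane. They prove convergence to the optimum, but the process may end with $n$ singletons. For two-stage stochastic linear programs, Song and Luedtke [13] split and merge groups according to their dual multipliers, and show that exact partitions exist whose size depends on the dimension. Zhu and Chen [17] obtain lossless reductions when the data have an equitable partition. Our algorithm follows the framework of [11, 13]. Its new ingredient is the merging of clusters with *unequal* multipliers at a controlled loss.

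### 3.2 Under-sampling

The strongest dimension-free results known to us concern subsets of the samples [15, 5, 8, 7]. For data separable with margin $\gamma$, Gärtner and Jaggi [8], following Clarkson [5], show that order $D^2/(\gamma^2\delta)$ samples are sufficient and necessary to approximate the margin within a factor $1-\delta$. Alishahi *et al.* [2] give optimal sampling bounds for the stronger task of preserving the objective at every classifier.

A subset can be viewed as a partition into singletons and two remaining clusters. For hard margins this gives a relative dual error of order $D^2V/k$. We show that general partitions achieve $D^2V/k^3$.

It matters here that the representatives are ordinary centroids of disjoint clusters. If arbitrary weights were allowed inside a cluster, two representatives weighted by $\alpha^*$ would trivially suffice.

## 4. OVERALL APPROACH

We group the samples by their multipliers rather than by their positions. There are three issues: (a) how to make the multipliers take few values, (b) how to improve an inaccurate SCM with few new clusters, and (c) how to remove clusters without losing that progress.

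### 4.1 Theoretical Analysis

Let $\Pi$ be the orthogonal projection that averages a vector over each cluster. Replacing the samples by their centroids gives $\tilde{\mathbf Q}=\Pi\mathbf Q\Pi$.

**THEOREM 1.** *Every partition satisfies*

$$\Delta(\pi)+\tfrac12\|\tilde{\mathbf w}-\mathbf w^*\|^2\le\frac{\varepsilon}{\sqrt2}\,\|\tilde\alpha\|\,\|\alpha^*-\Pi\alpha^*\|.\tag{4}$$

*In particular $\Delta(\pi)\le\sqrt{m\tilde m/2}\;C^2\varepsilon$. If $\lambda>0$, then also $\|\tilde\alpha-\alpha^*\|\le\sqrt{\tilde m/2}\;C\varepsilon/\lambda$.*

The proof is in Appendix A. The last factor in (4) shows that a wide cluster is harmless when its multipliers agree. We can force them to agree by the pipage rounding of Ageev and Sviridenko [1].

**LEMMA 1.** *Let $\alpha\in\mathcal F$ and let $S$ be a set of samples. In each case below one can compute $\alpha'\in\mathcal F$ that equals $\alpha$ outside $S$ and has the stated properties.*

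*(a) Given intervals with $\alpha_i\in[l_i,u_i]\subseteq[0,C]$ for $i\in S$, we have $\alpha'_i\in\{l_i,u_i\}$ for all but at most one $i\in S$, and*
$$G(\alpha')\le G(\alpha)+\frac{D^2}4\sum_{i\in S}(\alpha_i-l_i)(u_i-\alpha_i).$$

*(b) Given an integer $q\ge1$, and if $\|\alpha\|_1\le2V$, the vector $\alpha'$ is constant on each cluster of a partition of $S$ into at most $3q+2$ clusters, and*
$$G(\alpha')\le G(\alpha)+E_q,\qquad E_q=\min\Big\{\frac{CD^2V}{2q^2},\ \frac{D^2V^2}{q^3}\Big\}.$$

The proof is in Appendix B. Applying (b) to $\alpha^*$ and all the samples, and then using (3), gives the first main result.

**THEOREM 2.** *For every data set and integer $q\ge1$, some partition into at most $3q+2$ clusters satisfies*

$$\tfrac12\|\tilde{\mathbf w}-\mathbf w^*\|^2\le G(\tilde\alpha)-G(\alpha^*)\le V\min\Big\{\frac{CD^2}{2q^2},\ \frac{D^2V}{q^3}\Big\}.$$

This partition is built from $\alpha^*$, and a small dual error does not by itself imply a small hinge loss. The rest of the section addresses both points.

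### 4.2 Splitting Techniques

Put $\tau=\delta/10$, $t=1/(1-\tau)$ and $\eta=\delta^2/(50D^2)$.

**LEMMA 2.** *Let $L\ge1$. For any partition, either*

$$\min_bP(t\tilde{\mathbf w},b)\le(1+\delta)V_\pi,\tag{5}$$

*or one can find at most two samples such that making them singleton clusters raises $V_\pi$ by at least $\eta$.*

The proof is in Appendix C. It adapts the Frank–Wolfe step of [5, 8] and the rate-certifying pairs of Hush and Scovel [10]. Since $V_\pi\le V$, condition (5) certifies $(1+\delta)$-optimality on the whole data set. The certified hyperplane has the normal direction of the SCM, with the offset refitted by a one-dimensional minimization.

### 4.3 Merging Techniques

Besides rounding, we use one more operation.

**LEMMA 3.** *Let $X,Y$ be distinct free clusters of one class, with levels $\ell_X,\ell_Y$. Some sample can be moved from $X$ to $Y$ while lowering $V_\pi$ by at most $D^2(\ell_X-\ell_Y)^2/2$.*

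To keep the merges from undoing the splits, we charge each partition a penalty $\Psi$ and fix a budget $k_0$. There are three choices.

* **Count.** Take $\Psi=\mu|\pi|$ with $\mu=\eta/4$. Put $q=\lceil4\sqrt M\rceil$ and $k_0=5q+2$.

* **Entropy.** Let $T=\max\{4,M/L^2\}$. Define $\phi(0)=0$, $\phi(s)=s(1+\ln(T/s))$ for $0<s\le T$, and $\phi(s)=T$ for $s\ge T$. Take $\Psi=\mu\sum_c\phi(|\pi_c|)$ with $\mu=\eta/(4\phi(1))$. Put $q=\lceil CD/\sqrt\mu\rceil=\lceil L\sqrt{200(1+\ln T)}\rceil$ and $k_0=32q+8$.

* **Rank.** Put $k_0=\lceil800L^2\rceil+12$ and $\mu=\eta/(4(k_0+2))$. Take $\Psi=\mu\sum_{c=1}^{|\pi|}c\,|\pi_c|$, with the clusters numbered to minimize this sum.

The second penalty is a truncated form of the one in entropy-constrained quantization [4].

**LEMMA 4.** *Let $L\ge1$. Each of the three choices has the following properties.*

*(a) If $|\pi|\le k_0$, making at most two samples singletons raises $\Psi$ by at most $\eta/2$.*

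*(b) If $|\pi|>k_0$, one can compute from $\tilde\alpha$ a partition with no more clusters for which $\Psi-V_\pi$ is smaller by at least $\mu/6$.*

Both lemmas are proved in Appendix D.

### 4.4 The Algorithm

**Algorithm 1: Split-and-Merge SCM**

```
    Input : training data, C, D, accuracy δ
    Output: a partition π and a classifier
1   choose the penalty with the smallest budget k0
2   π = {positive class, negative class}
3   loop
4       solve the SCM of π
5       if |π| > k0 then update π by Lemma 4(b)
6       else if (5) holds then return π and the classifier in (5)
7       else update π by Lemma 2
```

The budget depends on $V$, which is estimated by doubling as described in Appendix E.

**THEOREM 3.** *For every data set and $\delta\in(0,1]$, Algorithm 1 returns a partition and an offset $b$ with $P(t\tilde{\mathbf w},b)\le(1+\delta)V$. Every SCM that it solves has*

$$O\Big(1+\min\Big\{\sqrt M,\ L\sqrt{\log(2+M/L^2)},\ L^2\Big\}\Big)$$

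*clusters, with an absolute implied constant. The number of iterations is polynomial in $n$, $CD^2$ and $1/\delta$.*

The proof is in Appendix E. We note three consequences.

* **Large scale data.** $O(1+(CD^2/\delta)^2)$ clusters suffice, however large or overlapping the data are.

* **Imbalanced data.** $O(1+D\sqrt{Cn^+/\delta})$ clusters suffice for the two classes together.

* **Separable data.** Let the maximum margin be $\gamma$, so that $V\le1/(2\gamma^2)$, and let $C\ge1/(\delta\gamma^2)$ with $\delta<1/2$. Each slack of the output is at most $(1+\delta)V/C\le\delta$. Its margin is therefore at least $(1-\delta)\gamma/\sqrt{1+\delta}\ge(1-2\delta)\gamma$. This takes $O(D/(\gamma\sqrt\delta))$ clusters, the square root of the optimal coreset size of [8].

## 5. LOWER BOUNDS ON SYNTHETIC DATA

### 5.1 The Number of Clusters

**THEOREM 4.** *There is an absolute constant $c>0$ with the following property. Let $C,D,V>0$ satisfy $D^2V\ge4$, and let $k\ge2$.*

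*(a) There is a data set of diameter at most $D$, optimal value $V$ and margin $1/\sqrt{2V}$ on which every partition into at most $k$ clusters satisfies*

$$\Delta(\pi)=\tfrac12\|\tilde{\mathbf w}-\mathbf w^*\|^2\ge cV\min\Big\{1,\frac{CD^2}{k^2},\frac{D^2V}{k^3}\Big\},$$

$$\min_{t',b\in\mathbb R}P(t'\tilde{\mathbf w},b)-V\ge cV\min\Big\{1,\frac{CD^2}{k},\frac{D^2V}{k^2}\Big\}.$$

*(b) There is a data set with the same parameters on which $P(\mathbf w,b)-V\ge cV\min\{1,D^2V/k\}$ for every $b$ and every $\mathbf w$ in the span of $k$ samples.*

The proof is in Appendix F. Part (a) shows that Theorem 2, together with the trivial bound $\Delta(\pi)\le V$, is optimal up to constants. For $\delta<c$, it also shows that $\Omega(\min\{\sqrt M,L\})$ clusters are needed in Theorem 3.

A hyperplane of margin $(1-2\delta)\gamma$ can be scaled to have $P=1/(2(1-2\delta)^2\gamma^2)$. Hence the bound $O(D/(\gamma\sqrt\delta))$ is also optimal, for small $\delta$ and $D^2\ge8\gamma^2$.

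Part (b) is the familiar simplex example [5, 8], included for comparison in the same parameters.

### 5.2 The Choice of Clusters

Kernel $k$-means, which is recommended in [16], cannot give these guarantees. Take orthonormal vectors $\mathbf f,\mathbf f',\mathbf f_1,\dots,\mathbf f_{2r}$ and the $n=8r$ samples

$$\mathbf z=\mathbf f+s\mathbf f'\pm7\mathbf f_j,\qquad s\in\{5,-1\},\quad 1\le j\le2r,$$

with label $+1$ exactly when $j\le r$. Let $C\ge1$. Call two samples *twins* if they differ only in $s$.

Twins have squared distance 36, and other pairs in a class have squared distance at least 98. The $k$-means cost of a cluster is thus 18 for twins, at least 49 for another pair, and at least $49(p-2)$ for $p\ge3$ samples. So a cluster of size $p$ costs at least $18(p-1)$, with equality only for singletons and twins. The unique optimal partition into $n/2$ clusters therefore pairs the twins.

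For this partition, the constant vector $1/(5n)$ gives $\tilde{\mathbf w}=(\mathbf f+2\mathbf f')/5$. All centroids lie on the margin, so this solves the SCM, with offset 0. It misclassifies every sample with $s=-1$, which is half of the data.

In contrast, the multipliers $1/(3n)$ for $s=5$ and $5/(3n)$ for $s=-1$ give $\mathbf w=\mathbf f$ and $\nabla G=0$. Four clusters therefore solve this problem exactly.

## 6. CONCLUSIONS

We have determined the optimal dual error of an SCM with $k$ clusters. For high accuracy, we have also determined the number of clusters needed to approximate the primal problem. Good partitions group samples with similar multipliers, and they can be found by solving only small SCMs.

Two limitations remain. Firstly, when $M\gg L^2$ we do not know whether $O(1+L)$ clusters suffice in Theorem 3. Secondly, our bounds concern the size of the quadratic programs. A feature-space centroid still involves all the samples of its cluster, so we claim no saving in kernel evaluations over coreset methods.

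## APPENDIX

### A. PROOF OF THEOREM 1

By (2), the left side of (4) equals $-g^T(\alpha^*-\tilde\alpha)$. Since $\Pi\alpha^*\in\mathcal F_\pi$, we have $g^T(\Pi\alpha^*-\tilde\alpha)\ge0$. Using $\Pi\mathbf e=\mathbf e$ and $\Pi\tilde\alpha=\tilde\alpha$, the left side is therefore at most

$$-g^T(\mathbf I-\Pi)\alpha^*=-\tilde\alpha^T\mathbf B\,(\alpha^*-\Pi\alpha^*),\qquad\mathbf B=\Pi\mathbf Q(\mathbf I-\Pi).$$

The three terms of $\mathbf Q-\tilde{\mathbf Q}=\mathbf B+\mathbf B^T+(\mathbf I-\Pi)\mathbf Q(\mathbf I-\Pi)$ are orthogonal in the Frobenius inner product. Thus $\|\mathbf B\|_F\le\varepsilon/\sqrt2$, which proves (4).

The bound on $\Delta(\pi)$ follows from $\|\tilde\alpha\|\le\sqrt{\tilde m}\,C$ and $\|\alpha^*-\Pi\alpha^*\|\le\sqrt m\,C$. By (3), the left side of (4) is at least $\|\tilde{\mathbf w}-\mathbf w^*\|^2\ge\lambda\|\tilde\alpha-\alpha^*\|^2$. Together with $\|\alpha^*-\Pi\alpha^*\|\le\|\alpha^*-\tilde\alpha\|$, this gives the last claim. ∎

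### B. PROOF OF LEMMA 1

(a) Define

$$H(\beta)=G(\beta)+\frac{D^2}4\sum_{i\in S}(\beta_i-l_i)(u_i-\beta_i).$$

The added sum plays the role of the variance in Maurey's sampling argument [12]. Start at $\beta=\alpha$, and suppose two coordinates $i,j\in S$ lie strictly inside their intervals. The direction $y_i\mathbf 1_i-y_j\mathbf 1_j$ preserves $\mathbf y^T\beta$. The second derivative of $H$ along it is $\|\Phi(\mathbf x_i)-\Phi(\mathbf x_j)\|^2-D^2\le0$. Hence at one end of the segment allowed by the two intervals, $H$ is no larger than at $\beta$. Move there.

Each move puts another coordinate at an endpoint. The process stops at some $\alpha'$ with at most one interior coordinate, and $G(\alpha')\le H(\alpha')\le H(\alpha)$.

(b) Let $U=\min\{C,2V/q\}$. At most $q-1$ samples of $S$ have $\alpha_i>U$, and we make them singletons. To the others apply (a), with intervals between consecutive points of the grid $Uj^2/q^2$, $j=0,\dots,q$. Since $\alpha_i^2+l_iu_i\ge2\alpha_i\sqrt{l_iu_i}$,

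$$(\alpha_i-l_i)(u_i-\alpha_i)\le\alpha_i(\sqrt{u_i}-\sqrt{l_i})^2=\alpha_iU/q^2 .$$

So $G$ increases by at most $D^2VU/(2q^2)=E_q$. Group the rounded samples by class and value, and make the exceptional sample a singleton. There are at most $(q-1)+2(q+1)+1=3q+2$ clusters. ∎

### C. PROOF OF LEMMA 2

Let $u$ be a vertex of $\mathcal F$ minimizing $(g+\tau\mathbf e)^Tu$. A vertex has at most one coordinate in $(0,C)$, and the equation $\mathbf y^Tu=0$ excludes exactly one. So $u\in\{0,C\}^n$. Put $B=\|u\|_1+3\|\tilde\alpha\|_1$.

**Case 1: $g^T(u-\tilde\alpha)\ge-\tau B$.** We have $1-t\langle\tilde{\mathbf w},\mathbf z_i\rangle=-t(g_i+\tau)$. Linear programming duality for the minimization over $b$ gives

$$\min_bP(t\tilde{\mathbf w},b)=\tfrac{t^2}2\|\tilde{\mathbf w}\|^2-t(g+\tau\mathbf e)^Tu\le\tfrac{t^2}2\|\tilde{\mathbf w}\|^2-t\,g^T\tilde\alpha+3t\tau\|\tilde\alpha\|_1 .$$

The value $V_\pi$ is the sum of the nonnegative terms $\frac12\|\tilde{\mathbf w}\|^2$ and $-g^T\tilde\alpha$. With (3), the right side is thus at most $(t^2+6t\tau)V_\pi$. Since $t\le10/9$, we have $t^2+6t\tau=1+t(t+7)\tau\le1+10\tau$. This proves (5).

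**Case 2: $g^T(u-\tilde\alpha)<-\tau B$.** As $g^T\tilde\alpha\le0$, we have $u\ne0$, and so $B\ge C$. Let $v_i=C$ if $\tilde\alpha_i>C/2$, and $v_i=0$ otherwise. Then $v$ is constant on clusters, $\|v-\tilde\alpha\|_1\le\|\tilde\alpha\|_1$, and $\|v\|_1\le2\|\tilde\alpha\|_1$. Hence

$$\|v-\tilde\alpha\|_1+\|u-v\|_1\le B.\tag{6}$$

We now concentrate $u-v$ on two coordinates. For $\sigma=\pm1$ let $I_\sigma=\{i:\sigma y_i(u_i-v_i)>0\}$. If $I_\sigma$ is nonempty, choose $i\in I_\sigma$ minimizing $\sigma y_ig_i$, and set $d_i=\sigma y_i\sum_{j\in I_\sigma}|u_j-v_j|$. The other entries of $d$ are zero. Then

$$\|d\|_1=\|u-v\|_1,\qquad\mathbf y^Td=\mathbf y^T(u-v),\qquad g^Td\le g^T(u-v).$$

Moreover $d_i\ge0$ where $v_i=0$, and $d_i\le0$ where $v_i=C$.

Let $h=4\tau/D^2$. Since $L\ge1$, we have $h\le C/2$. Put $s=h/B\le1$ and

$$\beta=(1-s)\tilde\alpha+sv+sd .$$

Then $\mathbf y^T\beta=0$. The entries of $(1-s)\tilde\alpha+sv$ lie in $[0,C/2]$ where $v_i=0$, and in $[C/2,C]$ elsewhere. As $s\|d\|_1\le h\le C/2$, it follows that $\beta\in\mathcal F$.

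By (6), $\|\beta-\tilde\alpha\|_1\le h$. Also $g^T(\beta-\tilde\alpha)\le s\,g^T(u-\tilde\alpha)<-\tau h$. So (2) gives

$$G(\beta)\le G(\tilde\alpha)-\tau h+D^2h^2/8=G(\tilde\alpha)-\eta .$$

Finally, $\beta$ is constant on clusters once the samples in the support of $d$ are made singletons. ∎

### D. PROOFS OF LEMMAS 3 AND 4

**Lemma 3.** Both directions $\pm(\mathbf 1_X/|X|-\mathbf 1_Y/|Y|)$ are feasible in $\mathcal F_\pi$ at $\tilde\alpha$. Hence $g$ has the same mean $\bar g$ on $X$ and on $Y$. Let $s=(\ell_Y-\ell_X)|Y|/(|Y|+1)$, and choose $i\in X$ with $s(g_i-\bar g)\le0$.

Adding $d=s(\mathbf 1_i-\mathbf 1_Y/|Y|)$ replaces $\tilde\alpha$ on $Y\cup\{i\}$ by its average there. The result is feasible for the new partition. Since $g^Td\le0$ and $\|d\|_1=2|s|$, (2) bounds the increase of $G$ by $D^2s^2/2$. ∎

**Lemma 4(a).** The increases for the three penalties are at most $2\mu$, $2\mu\phi(1)$ and $2\mu(k_0+2)$. Each equals $\eta/2$.

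**Lemma 4(b).** We call the decrease of $V_\pi$ the *loss*, and the decrease of $\Psi$ the *gain*. By (3), Lemma 1(b) applies to $\tilde\alpha$.

*Count.* Apply Lemma 1(b) to all the samples. The gain is at least $2q\mu$. The loss is at most $D^2V^2/q^3\le q\mu$, because $q^4\ge200M^2=D^2V^2/\mu$.

*Equal levels.* For the other two penalties, suppose first that two clusters of one class have the same level. Unite them, with no loss. For the rank penalty the gain is at least $\mu$. For the entropy penalty, concavity makes $\phi(a)+\phi(b)-\phi(a+b)$ nondecreasing in $a$ and $b$. The gain is thus at least $\mu(2\phi(1)-\phi(2))=2\mu\ln2$.

We may now assume that no such pair exists. Then at most four clusters are not free.

*Rank.* One class has at least $(k_0-3)/2$ free clusters. Two of their levels differ by at most $2C/(k_0-5)$. By Lemma 3, move a sample from the one with the higher number to the other. The gain is at least $\mu$. Since

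$$(k_0-5)^2\ge(k_0+2)(k_0-12)\ge800L^2(k_0+2),$$

the loss is at most $2C^2D^2/(k_0-5)^2\le\mu/2$.

*Entropy.* Call a cluster *large* if its size exceeds $T/4$, and *small* otherwise. A large cluster has $\phi\ge\phi(T/4)\ge T/2$.

Suppose there are at least $10q+4$ large clusters, and apply Lemma 1(b) to their union. The gain is at least $(5q+2)\mu T-(3q+2)\mu T=2q\mu T$. Since $V/C=M/L\le TL\le Tq$, the loss is at most

$$\frac{CD^2V}{2q^2}\le\frac{\mu V}{2C}\le\frac{q\mu T}2 .$$

Otherwise there are more than $22q$ small free clusters. Divide $[0,C]$ into $q$ intervals of length $C/q\le\sqrt\mu/D$. Some interval contains the levels of 12 small free clusters of one class. Let $s\le T/4$ be the least of their sizes. There are two cases.

* One of the 12 has size at least $2s$. Move a sample into it from the smallest, by Lemma 3. The loss is at most $\mu/2$. By concavity, the gain is at least $\mu(\phi'(s)-\phi'(2s))=\mu\ln2$. The difference exceeds $\mu/6$.

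* All 12 sizes are below $2s$. Let $N\ge12s$ be their sum. Apply Lemma 1(a) to these $N$ samples with the common interval. This replaces the 12 clusters by at most three, with loss at most $N\mu/16$. Their penalty before the step was at least $\mu N(1+\ln\frac T{2s})$. Since $\phi$ is concave, $\phi(x)/x$ is nonincreasing and $N/3\ge4s$, the penalty afterwards is at most
$$3\mu\phi(N/3)\le\mu N\frac{\phi(4s)}{4s}=\mu N\Big(1+\ln\frac T{4s}\Big).$$
The gain is thus at least $\mu N\ln2$.

In every case the gain exceeds the loss by at least $\mu/6$, and the number of clusters does not grow. ∎

### E. PROOF OF THEOREM 3

If $L<1$, enlarge $D$ until $L=1$. The rank budget is then an absolute constant, so it suffices to treat $L\ge1$.

Suppose first that $V$ is known. A split occurs only when $|\pi|\le k_0$, so there are never more than $k_0+2$ clusters. The three budgets give the three terms of the theorem.

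We count the iterations by the potential method [14]. By Lemmas 2 and 4, each iteration but the last lowers $\Psi-V_\pi$ by at least $\min\{\eta/2,\mu/6\}=\mu/6$. This quantity is always at least $-V$. Initially it is at most $2\mu$, $2\mu T$ or $2\mu n$, according to the penalty. Since $V/\eta=50M/\delta$ and $M\le2n^+L$, the number of iterations is polynomial. On termination, (5) gives the accuracy.

If $V$ is unknown, use an estimate $\bar V$ in its place. The proofs of Lemma 4 and of the iteration bound need only $V_\pi\le\bar V$ for the partitions visited. Start with $\bar V=2V_{\pi_0}$, where $\pi_0$ consists of the two classes. Whenever $V_\pi>\bar V$, restart with $\bar V=2V_\pi$. Then $\bar V\le2V$ throughout, which changes the budgets by at most a constant factor.

Spreading mass $\min\{C,2/D^2\}$ evenly over each class shows, by (2), that $V_{\pi_0}\ge\min\{C,2/D^2\}$. As $V\le2Cn^+$, there are only logarithmically many restarts. ∎

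### F. PROOF OF THEOREM 4

**The construction.** Put $A=2V$ and $\rho^2=D^2/8$. Suppose labels and a vector $a\in(0,C/2]^n$ are given, with $\mathbf y^Ta=0$ and $\mathbf e^Ta=A$. Let $\mathbf J$ be the orthogonal projection onto $a^\perp$. Use the linear kernel and the samples $\mathbf x_i=y_i\mathbf z_i$, where

$$\mathbf z_i=(\rho\mathbf J\mathbf 1_i,\ A^{-1/2})\in\mathbb R^{n+1}.$$

Since $D^2V\ge4$, we have $\|\mathbf z_i\|^2\le D^2/4$, so the diameter is at most $D$.

For $\alpha\in\mathbb R^n$ with $s=\mathbf e^T\alpha$, we have $\mathbf w(\alpha)=(\rho\mathbf J\alpha,s/\sqrt A)$. In particular $\langle\mathbf w(a),\mathbf z_i\rangle=1$ for all $i$. So $\nabla G(a)=0$, the optimal value is $A/2=V$, and the margin is $A^{-1/2}$. Moreover,

$$G(\alpha)-G(a)=\tfrac12\|\mathbf w(\alpha)-\mathbf w^*\|^2=\frac{\rho^2}2\|\mathbf J\alpha\|^2+\frac{(s-A)^2}{2A}.\tag{7}$$

Minimizing over $s$ shows that, for $\sigma>0$,

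$$\rho^2A\|\mathbf J\alpha\|^2\ge\sigma s^2\quad\Longrightarrow\quad\tfrac12\|\mathbf w(\alpha)-\mathbf w^*\|^2\ge\frac{\sigma V}{1+\sigma}.\tag{8}$$

For any $(\mathbf w,b)$, put $f_i=\langle\mathbf w,\mathbf z_i\rangle+y_ib$. Then $\sum_ia_i(1-f_i)=A-\langle\mathbf w,\mathbf w^*\rangle$. As $a_i\le C/2$,

$$\begin{aligned}P(\mathbf w,b)-V&=\tfrac12\|\mathbf w-\mathbf w^*\|^2+\sum_i\big[C(1-f_i)_+-a_i(1-f_i)\big]\\&\ge\tfrac12\|\mathbf w-\mathbf w^*\|^2+\sum_ia_i|1-f_i|.\end{aligned}\tag{9}$$

**Part (a).** Let $r=\lceil A/(Ck)\rceil$ and $n=4kr$. For each class and each $j=0,\dots,2k-1$, take $r$ samples with $a_i=U(1+j/(2k))$. Choose $U$ so that $\mathbf e^Ta=A$. Then $U\le a_i<2U$ and $A/(2n)\le U\le A/n$. From $4A/C\le n\le8\max\{k,A/C\}$ we get $a_i\le C/2$ and

$$U\ge\tfrac1{16}\min\{C,2V/k\}.\tag{10}$$

The open intervals of radius $U/(4k)$ about the $2k$ values of $a$ are disjoint. If a vector $v$ takes at most $k$ values, at least $k$ of these intervals contain none of them. Thus

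$$|a_i-v_i|\ge U/(4k)\quad\text{for at least }n/2\text{ indices }i.\tag{11}$$

Let $\alpha\ne0$ be constant on clusters. Apply (11) to the multiples of $\alpha$, and use $\|a\|^2\le4nU^2$. This shows that the angle between $a$ and $\alpha$ has squared sine at least $1/(128k^2)$. Hence

$$\|\mathbf J\alpha\|^2\ge\frac{\|\alpha\|^2}{128k^2}\ge\frac{s^2}{128nk^2},$$

which also holds for $\alpha=0$. So (8) applies with $\sigma=D^2U/(1024k^2)$. With (7) and (10), this proves the first inequality.

For the second, let $\alpha=t'\tilde\alpha$ and $\mathbf w=\mathbf w(\alpha)$. If $s\le A/2$, then (7) and (9) give $P-V\ge V/4$. Otherwise $\alpha\ge0$, and

$$\theta=\frac{a^T\alpha}{\|a\|^2}\ge\frac{Us}{2UA}\ge\frac14 .$$

We have $f_i=\rho^2(\alpha_i-\theta a_i)+s/A+y_ib$. Therefore $1-f_i=\rho^2\theta(a_i-v_i)$ for a vector $v$ that is constant on clusters. By (9), (11) and $nU\ge V$,

$$P-V\ge U\cdot\frac{\rho^2}4\cdot\frac n2\cdot\frac U{4k}\ge\frac{D^2UV}{256k}.$$

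Now (10) gives the claim.

**Part (b).** Take an even $n\ge\max\{2k,2A/C\}$, two classes of equal size, and $a=(A/n)\mathbf e$. If $\alpha$ has at most $k$ nonzero entries, then $\|\mathbf J\alpha\|^2=\|\alpha\|^2-s^2/n\ge s^2/(2k)$. So (8) applies with $\sigma=D^2V/(8k)$, and (9) completes the proof. ∎
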